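# A Short Proof of the Error Bounds for Localization from Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ sensors placed at random in the unit square or cube, of which we know only which pairs have detected each other. Detection requires distance at most $R$ and may fail even then. Karbasi and Oh bounded the error of the centralized algorithm MDS-MAP in this model by $R_{\rm MDS}/R+20R$. We give an elementary proof of their theorem in about one page, with smaller constants and a weaker lower bound on $R$. The proof uses one lower bound on the volume of a ball, one union bound, and the triangle inequality for the Frobenius norm. Their bounds for the distributed algorithm HOP-TERRAIN follow from the same estimate.

## I. Introduction

We study the problem of recovering the positions of wireless sensors from the connectivity of their network. A standard approach estimates the distance between two sensors by the number of hops between them times the radio range, and then fits coordinates to these estimates. MDS-MAP [2] does the fitting centrally, by multidimensional scaling (MDS). HOP-TERRAIN [3] does it at each sensor, using a few sensors whose positions are known.

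Karbasi and Oh [1] proved that this approach tolerates random detection failures. More precisely, suppose that $n$ sensors are uniform in $[0,1]^d$, and that each pair within distance $R$ is connected with probability at least $\alpha$. Their main theorem bounds the error of MDS-MAP, measured up to rigid motions, by

$$
d_{\rm inv}(X,\widehat X)\le \frac{R_{\rm MDS}}{R}+20R,
\qquad R_{\rm MDS}=32\left(\frac{12\log n}{\alpha(n-2)}\right)^{1/d}.
$$

Their proof uses two kinds of bins, sectors of spherical shells and lenses. It integrates the detection function over a sector in spherical coordinates, tunes the sector's angle and thickness, and identifies the worst position of each bin relative to the boundary. An induction against a staircase function then bounds the hop counts. Finally, the error is converted to the spectral norm and estimated by the Perron–Frobenius theorem.

Two observations make these steps unnecessary.

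1. A ball centred on the segment between two sensors can replace both bins. The triangle inequality shows that a sensor in the ball is a useful next hop, and one orthant of the ball always lies in the cube. With the right radii, near pairs and far pairs have exactly the same lower bound on the success probability.
2. The error of MDS is at most the largest error in a squared distance. This takes one chain of inequalities in the Frobenius norm, and it loses no factor depending on $d$.

The complete proof of the main theorem consists of Sections VI-A and VI-E. It gives the bound $R_{\rm MDS}/(2R)+17R$. Sections VI-B to VI-D derive the other three theorems of [1], with the constants stated there.

## II. Related work

The closest work is [1], together with its preliminary versions [4], [5], which build on the bin-covering technique of [6]. The general plan of our proof is taken from [1]: advance towards the target one hop at a time, finish through a common neighbour, and use the fact that MDS is a best low-rank approximation. We use none of its lemmas.

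Balls centred along a segment are a standard tool when detection never fails. They appear in the analysis of Isomap [7] and in Theorem 1 of Arias-Castro, Channarond, Pelletier and Verzelen [8], whose step length is the one used here. Theorem 3 of [8] allows failures and more general detection functions, with a considerably longer proof. Its constants are unspecified, and the arXiv version requires the range to exceed the covering radius of the sample by a power of $\log n$.

Parthasarathy, Sivakoff, Tian and Wang [9] use a ball about the midpoint of two nodes to find a common neighbour after random edge deletions. They obtain hop counts up to a factor of two. Sharper estimates of hop counts are proved, by more involved arguments, by Díaz, Mitsche, Perarnau and Pérez-Giménez [10] and by Dani, Díaz, Hayes and Moore [11]. The latter analyse greedy routing and also consider deleted edges.

Perturbation bounds for MDS and lateration in the Frobenius norm were given by Arias-Castro, Javanmard and Pelletier [12]. Lim and Mémoli [13] derive stability of MDS from its nearest-point property, as we do. The individual tools below are therefore familiar. Our contribution is a short argument that combines them to give the full theorem, including its dependence on $\alpha$, its constants and its probability bound.

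Section III fixes the model, and Section IV recalls the algorithms. The results are stated in Section V and proved in Section VI. Section VII concludes.

## III. Model definition

Let $d\in\{2,3\}$ and $n\ge3$. The $n$ *unknown nodes*, forming the set $V_u$, have independent uniform positions $x_i\in[0,1]^d$. There may also be $m$ *anchors* $V_a=\{1,\dots,m\}$, whose positions in the cube are known. We write $V=V_u\cup V_a$ and $d_{i,j}=\|x_i-x_j\|$, so that $d_{i,j}^2\le3$.

Given the positions, pairs of nodes are joined independently. A pair with $d_{i,j}>R$ is never joined, and a pair with $d_{i,j}\le R$ is joined with probability $p(d_{i,j})$. In [1],

$$
p(z)=\min\{1,\alpha(z/R)^{-\beta}\},\qquad \alpha\in(0,1],\quad \beta\in[0,d).
$$

We use only that $p\ge\alpha$ on $[0,R]$. Each edge is given length $R$ in the *connectivity-based model*, and its true length in the *range-based model*.

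With natural logarithms, put

$$
\delta=\left(\frac{12\log n}{\alpha(n-2)}\right)^{1/d},\qquad R_{\rm MDS}=32\delta,\qquad R_{\rm HOP}=12\delta .
$$

Throughout, we assume that

$$
12\,\alpha^{-1/d}\delta\le R\le2. \tag{1}
$$

Remark V.2 compares this with the hypotheses of [1].

Let $X$ be the $n\times d$ matrix of unknown positions, let $D=(d_{i,j}^2)_{i,j\in V_u}$, and let $L=I-\frac1n\mathbf 1\mathbf 1^T$. The matrix $L$ is an orthogonal projection with $L\mathbf 1=0$. Since $D=a\mathbf 1^T+\mathbf 1a^T-2XX^T$ with $a_i=\|x_i\|^2$, we have

$$
K:=LXX^TL=-\tfrac12LDL. \tag{2}
$$

The matrix $K$ is positive semidefinite and has rank at most $d$.

## IV. Algorithms

Both algorithms start from the length $\hat d_{i,j}$ of a shortest path between nodes $i$ and $j$.

### A. Centralized Positioning Algorithm: MDS-MAP

There are no anchors. The algorithm has two steps.

1. Form $\widehat D=(\hat d_{i,j}^2)$ and $M=-\frac12L\widehat DL$.
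2. Return $\widehat X=U_d\Sigma_d^{1/2}$, where $\Sigma_d$ and $U_d$ contain the $d$ largest eigenvalues of $M^\sharp$ and corresponding orthonormal eigenvectors.

Here $M^\sharp$ is $M$ with its negative eigenvalues modified. Replacing them by their absolute values gives the prescription of [1], which uses the singular value decomposition of $M$. Replacing them by zero gives the usual classical scaling. Our proof covers both choices. In either case $\widehat X\widehat X^T$ is a matrix of rank at most $d$ nearest to $M^\sharp$ in the Frobenius norm (Appendix A).

### B. Distributed Positioning Algorithm: HOP-TERRAIN

Let $A$ be the $(m-1)\times d$ matrix with rows $2(x_k-x_{k+1})^T$, for $1\le k<m$. Each unknown node $i$ performs two steps.

1. Compute $b_k=\|x_k\|^2-\|x_{k+1}\|^2+\hat d_{i,k+1}^2-\hat d_{i,k}^2$ for $1\le k<m$.
2. Return $\hat x_i=(A^TA)^{-1}A^Tb$.

With exact distances, $b$ would equal $Ax_i$. Hence, writing $z_k=\hat d_{i,k}^2-d_{i,k}^2$,

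$$
\hat x_i-x_i=(A^TA)^{-1}A^Tw,\qquad w_k=z_{k+1}-z_k. \tag{3}
$$

### C. Stretch Factor

Let $h_{i,j}$ be the least number of edges in a path from $i$ to $j$. In both models, the length assigned to an edge lies between its true length and $R$. Therefore

$$
d_{i,j}\le\hat d_{i,j}\le R\,h_{i,j}, \tag{4}
$$

and it suffices to bound $h_{i,j}$ from above.

## V. Main results

All the theorems hold in both the connectivity-based and the range-based model. References to numbered statements of [1] follow its arXiv version.

### A. MDS-MAP

The error of an estimate $\widehat X$ is measured by

$$
d_{\rm inv}(X,\widehat X)=\frac1n\big\|LXX^TL-L\widehat X\widehat X^TL\big\|_F .
$$

**Theorem V.1.** *Assume (1). With probability greater than $1-1/n^4$, the output of MDS-MAP satisfies*

$$
d_{\rm inv}(X,\widehat X)\le\frac{R_{\rm MDS}}{2R}+17R .
$$

This gives the main theorem of [1], Theorem V.1 there, and its range-based corollary.

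**Remark V.2.** The lower bound on $R$ in (1) is weaker than the hypothesis $R>\alpha^{-1/d}R_{\rm MDS}$ of that theorem. The upper bound $R\le2$ allows every range up to the diameter of the cube. The statement in [1] displays no upper bound, but its proof assumes $R\le1$ (see the proof of Corollary VI.2 there).

Some upper bound is necessary. If $\alpha=1$ and $R\ge\sqrt d$, the graph is complete, and in the connectivity-based model $M=R^2L/2$. For $n>d$ this gives $d_{\rm inv}\ge\sqrt d\,R^2/(2n)-d$, which exceeds $R_{\rm MDS}/R+20R$ for large $R$.

The next result, Theorem V.4 of [1], bounds the error in the positions after a linear change of coordinates.

**Theorem V.3.** *Assume (1). With probability tending to one as $n\to\infty$,*

$$
\min_{S\in\mathbb R^{d\times d}}\frac1{\sqrt n}\|LX-L\widehat XS\|_F\le\sqrt6\left(\frac{R_{\rm MDS}}R+20R\right).
$$

### B. HOP-TERRAIN

The last two results are Theorems V.7 and V.8 of [1]. We read the hypothesis $m=\Omega(\log n)$ there as $m\ge C\log n$ for a sufficiently large constant $C$.

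**Theorem V.4.** *There is an absolute constant $C$ with the following property. Assume (1), and let $m\ge C\log n$ anchors be placed independently and uniformly in the cube. With probability at least $1-1/n^4$, every $i\in V_u$ satisfies*

$$
\|x_i-\hat x_i\|\le\frac{R_{\rm HOP}}R+24R .
$$

**Theorem V.5.** *Assume (1), and place $d+1$ anchors at the origin and at the $d$ coordinate unit vectors. With probability at least $1-1/n^4$, every $i\in V_u$ satisfies*

$$
\|x_i-\hat x_i\|\le2\,\frac{R_{\rm HOP}}R+48R .
$$

## VI. Proof of the Main Theorems

### A. Proof of Theorem V.1

We first show that MDS does not amplify errors.

Work in an orthonormal eigenbasis of $M$. There $M$ and $M^\sharp$ are diagonal, and the diagonal entries of $K$ are nonnegative. Replacing a negative number by its absolute value, or by zero, cannot move it farther from a nonnegative number. Hence $\|K-M^\sharp\|_F\le\|K-M\|_F$.

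Moreover, $\widehat X\widehat X^T$ is at least as close to $M^\sharp$ as $K$ is, because $K$ has rank at most $d$. By the triangle inequality, (2), and the fact that $L$ is an orthogonal projection with $LKL=K$,

$$
n\,d_{\rm inv}(X,\widehat X)\le\|K-\widehat X\widehat X^T\|_F\le2\|K-M^\sharp\|_F\le2\|K-M\|_F\le\|\widehat D-D\|_F .
$$

Thus

$$
d_{\rm inv}(X,\widehat X)\le\max_{i,j}\big|\hat d_{i,j}^2-d_{i,j}^2\big|. \tag{5}
$$

The right side is controlled by the following lemma, which is proved in Section VI-E. We allow anchors in it for later use.

**Lemma VI.1.** *Assume (1), and place $m\ge0$ anchors at fixed positions. With probability at least $1-n(n+m)n^{-2\pi}$, all $i\in V_u$ and $j\in V$ satisfy*

$$
h_{i,j}\le\frac{d_{i,j}}{R-2\delta}+2 .
$$

**Corollary VI.2.** *On the event of Lemma VI.1, the same pairs satisfy*

$$
0\le\hat d_{i,j}^2-d_{i,j}^2\le\frac{16\delta}{3R}\,d_{i,j}^2+9R+4R^2\le\frac{16\delta}R+17R .
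$$

*Proof.* Let $\lambda=R/(R-2\delta)$, which is at most $6/5$ by (1). By (4), $d_{i,j}\le\hat d_{i,j}\le\lambda d_{i,j}+2R$. Square this inequality, and use

$$
\lambda^2-1=\lambda(\lambda+1)\frac{2\delta}R\le\frac{16\delta}{3R},\qquad 4\lambda d_{i,j}\le9 .
$$

The last inequality of the corollary holds because $d_{i,j}^2\le3$ and $R\le2$. ∎

For $m=0$ the failure probability is at most $n^{2-2\pi}<n^{-4}$. Theorem V.1 now follows from (5) and Corollary VI.2. ∎

### B. Proof of Theorem V.3

If $R>1$, take $S=0$, for which the left side is at most $\sqrt3$. So assume $R\le1$. Then (5) and the middle bound of Corollary VI.2 give $d_{\rm inv}\le16\delta/R+13R$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the column space of $L\widehat X$. The minimum of $\|LX-L\widehat XS\|_F$ over $S$ equals $\|\Pi LX\|_F$. Since $\Pi L\widehat X=0$,

$$
\sigma_{\min}(LX)\,\|\Pi LX\|_F\le\|\Pi LXX^TL\|_F=\|\Pi(K-L\widehat X\widehat X^TL)\|_F\le n\,d_{\rm inv},
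$$

where $\sigma_{\min}$ denotes the smallest singular value.

By the law of large numbers, the sample covariance matrix $X^TLX/n$ converges to $I/12$. So $\sigma_{\min}(LX)^2\ge n/13$ with probability tending to one. The left side in the theorem is then at most

$$
\sqrt{13}\,(16\delta/R+13R)\le\sqrt6\,(32\delta/R+20R). \qquad ∎
$$

### C. Proof of Theorem V.4

Condition (1) gives $\delta\le1/6$, hence $12\log n/(n-2)\le1/36$ and $n>432$. Since $2\pi-6>1/4$, it follows that

$$
n^{2-2\pi}<\tfrac14\,n^{-4}. \tag{6}
$$

Apply Corollary VI.2 with all $n+m$ nodes regarded as unknown nodes. This only decreases $\delta$, because $\log t/(t-2)$ is decreasing for $t>2$. Put $\kappa=16\delta/(3R)$. Except with probability $n^{-4}/4$, we obtain $0\le z_k\le\kappa d_{i,k}^2+17R$ in (3), for every unknown node $i$ and every anchor $k$.

Let $F(y)=\sum_{k=1}^m\|x_k-y\|^4$. Since

$$
|w_k|\le\max(z_k,z_{k+1})\le\kappa\,(d_{i,k}^4+d_{i,k+1}^4)^{1/2}+17R,
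$$

the triangle inequality gives

$$
\|w\|\le\kappa\sqrt{2F(x_i)}+17R\sqrt{m-1}. \tag{7}
$$

It remains to estimate $F$ and $A$. We have $\mathbb E\,A^TA=\frac23(m-1)I$. At each corner $v$ of the cube,

$$
\mathbb E\,F(v)=m\Big(\frac d5+\frac{d(d-1)}9\Big)\le\frac{19}{15}\,m .
$$

The entries of $A^TA$ and the corner values of $F$ are at most $17$ random variables. Moving one anchor changes each of them by at most $16$. By Appendix B, they all lie within $m/200$ of their means, except with probability $34\exp(-2m/3200^2)$.

Choose $C$ so large that this probability is at most $n^{-4}/2$ and that $m\ge200$. Outside the exceptional event,

$$
\sigma_{\min}(A)^2\ge\tfrac23(m-1)-\tfrac{3m}{200}\ge0.64\,(m-1),
\qquad
F(v)\le\big(\tfrac{19}{15}+\tfrac1{200}\big)m\le1.28\,(m-1).
$$

Because $F$ is convex, the second bound holds throughout the cube. By (3) and (7),

$$
\|\hat x_i-x_i\|\le\frac{\|w\|}{\sigma_{\min}(A)}\le\frac{1.6\,\kappa+17R}{0.8}\le\frac{12\delta}R+24R. \qquad ∎
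$$

### D. Proof of Theorem V.5

Here $m=d+1\le n$. By (6), Corollary VI.2 holds with probability at least $1-n^{-4}$. On that event every $z_k$ lies in $[0,\eta]$, where $\eta=16\delta/R+17R$.

The matrix $A$ is square and invertible, so (3) reads $A(\hat x_i-x_i)=w$. Equivalently, $2x_k^T(\hat x_i-x_i)+z_k$ has the same value for all anchors $k$. Comparing each unit vector with the origin shows that every coordinate of $\hat x_i-x_i$ has absolute value at most $\eta/2$. Hence

$$
\|\hat x_i-x_i\|\le\tfrac{\sqrt3}{2}\,\eta\le\frac{24\delta}R+48R. \qquad ∎
$$

### E. Proof of the Bound on the Number of Hops

A ball of radius $r\le1/2$ centred in the cube has a whole orthant inside the cube, namely one that points towards the farther face in each coordinate. This orthant has volume $\pi r^2/4$ or $\pi r^3/6$. So a uniform point of the cube lies in the ball with probability at least $\frac\pi6r^d$.

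Fix distinct $i\in V_u$ and $j\in V$. Call a node $l\in V_u\setminus\{i,j\}$ a *relay* for $(i,j)$ if it is adjacent to $i$ and

$$
\text{either } l \text{ is adjacent to } j,\quad\text{or}\quad d_{l,j}\le d_{i,j}-(R-2\delta).
$$

Condition on $x_i$ and $x_j$. We claim that each $l$ is a relay with probability at least $\frac\pi6\alpha\delta^d$. To see this, we use a ball centred on the segment $[x_i,x_j]$. Its radius will be at most $R/12\le1/6$, by (1).

- If $d_{i,j}>R$, take radius $\delta$ and the centre at distance $R-\delta$ from $x_i$. A node in this ball is within $R$ of $x_i$ and within $d_{i,j}-(R-2\delta)$ of $x_j$. It is therefore a relay with probability at least $\alpha$.
- If $d_{i,j}\le R$, take radius $\alpha^{-1/d}\delta$ and the centre at the midpoint. A node in this ball is within $R$ of both $x_i$ and $x_j$. It is therefore a relay with probability at least $\alpha^2$.

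In both cases the product of the two probability bounds is $\frac\pi6\alpha\delta^d=2\pi\log n/(n-2)$, which proves the claim.

Whether $l$ is a relay depends only on $x_l$ and on the edges from $l$ to $i$ and $j$. These events are conditionally independent for different $l$, and there are at least $n-2$ candidates. So $(i,j)$ has no relay with probability at most

$$
\Big(1-\frac{2\pi\log n}{n-2}\Big)^{n-2}\le n^{-2\pi}.
$$

By the union bound, every pair has a relay with probability at least $1-n(n+m)n^{-2\pi}$.

On this event, start at $i$. Move repeatedly from the current node $u$ to a relay for $(u,j)$, and stop on reaching a relay adjacent to $j$. Every move that does not stop the walk reduces the distance to $x_j$ by at least $R-2\delta$. There are thus at most $d_{i,j}/(R-2\delta)$ such moves. The last move and the edge to $j$ add two hops. ∎

## VII. Conclusion

We have derived the guarantees of Karbasi and Oh for MDS-MAP and HOP-TERRAIN from one fact: with high probability, every pair of nodes has a relay. Following relays bounds the error in each squared distance, and that error bounds the error of MDS directly. The argument does not use the shape of the detection function, so the results hold for every detection function bounded below by $\alpha$ within the radio range.

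## Appendix

### A. The Eckart–Young Theorem

Let $N$ be a symmetric positive semidefinite matrix. Let $\Sigma_d$ and $U_d$ contain its $d$ largest eigenvalues and corresponding orthonormal eigenvectors. Then, by [14], every matrix $B$ of rank at most $d$ satisfies

$$
\|N-U_d\Sigma_dU_d^T\|_F\le\|N-B\|_F .
$$

### B. The Bounded Differences Inequality

This inequality is used only for Theorem V.4. Let $f$ be a real function of $m$ independent random variables, and suppose that changing one of them changes $f$ by at most $c$. Then, by [15], for every $t>0$,

$$
\mathbb P\big(|f-\mathbb Ef|\ge t\big)\le2\exp\!\big(-2t^2/(mc^2)\big).
$$
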